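# Thomas Bayes' walk on manifolds, without the logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castillo, Kerkyacharian and Picard proved that the heat kernel Gaussian process, run for a random time, gives the posterior rate $(\log n/n)^{s/(2s+d)}$. We show that the same process attains $n^{-s/(2s+d)}$, adaptively in all $s>0$, once the law of the time is weighted by a determinant. This holds in white noise, fixed design regression and density estimation, and does not require Ahlfors regularity. The weight depends on the sample size, and we prove that such a dependence is necessary. A band-limited variant attains the same rate with a fixed prior.

**Keywords:** Bayesian nonparametrics · Heat kernel · Exact adaptation · Local entropy

## 1 Introduction

Consider a compact metric space $\mathcal M$ with a Borel probability measure $\mu$, and write $\mathbb L^p=\mathbb L^p(\mathcal M,\mu)$. An unknown function $f$ on $\mathcal M$ is observed in one of three ways.

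- **(W)** White noise: $dX^{(n)}=f\,d\mu+n^{-1/2}dZ$.
- **(R)** Regression: $Y_i=f(x_i)+Z_i$ for $i\le n$, with arbitrary fixed points $x_i$ and independent standard normal $Z_i$.
- **(D)** Density estimation: $X_1,\dots,X_n$ are independent with density $f$.

For these models, Castillo, Kerkyacharian and Picard [5] carried the random rescaling of van der Vaart and van Zanten [19] over to geometric spaces. Their prior is $W^T$, where $W^t$ is Gaussian with the heat kernel as covariance and $T$ is random. If balls of radius $r$ have volume of order $r^d$ (the Ahlfors condition), they obtain the rate $(\log n/n)^{s/(2s+d)}$ at Besov smoothness $s$. They also show that the logarithm is present for their laws of $T$.

We keep the process $W^t$ and give $T$ a law of the form
$$
\mathbb P(T=t)\ \propto\ \det(I+ne^{-tL})^{1/2}\,\exp\{-\kappa(\log n/t)^{d/2}\}
$$
on a dyadic grid, where $e^{-tL}$ is the heat semigroup. The results are as follows.

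1. In all three models the posterior satisfies an oracle inequality, which gives the rate $n^{-s/(2s+d)}$ for every $s>0$ (Theorems 2 and 3). In density estimation $\kappa$ must exceed a threshold that depends on a bound for the log-density. Without such a bound, the $\log n$ of [5] is replaced by any sequence tending to infinity.
2. A band-limited average of heat kernels attains $n^{-s/(2s+d)}$ with one fixed prior, which uses no knowledge of the truth (Theorem 4).
3. For $W^T$ itself, every law of $T$ that does not depend on $n$ loses the logarithm in white noise, even with a random amplitude (Theorem 5).

The geometric assumptions are weaker than in [5]. They cover weighted intervals and balls, where the Ahlfors condition fails, as well as diffusions on fractals. In density estimation, smoothness is only needed in the $\mathbb L^2$ sense.

Adaptation without logarithms is known for other priors. On the interval, Hoffmann, Rousseau and Schmidt-Hieber [13] obtain it in white noise. The block prior of Gao and Zhou [9] also covers density estimation, for $s>1/2$ and with a known bound on the Sobolev norm. Further examples are bounded log-spline families [11], rescaled Matérn processes in regression [7], Gaussian series for diffusions [20], and series conditioned on ellipsoids for conditional densities [15]. On manifolds and Ahlfors regular spaces, regression with Matérn and series priors is studied in [16, 17]. For exponentially decaying variances, Hadji and Szabó [12] show that the marginal likelihood oversmooths, and inflate its maximiser by $\log n$ to restore coverage. We know of no earlier exact adaptive rate for the heat kernel prior.

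The determinant has finite-dimensional precedents. Model weights that depend on $n$ turn BIC into AIC [1, 3] and remove logarithms in [11], and a normalising correction to model weights appears in [8]. The difficulty here lies in density estimation. The log-determinant has order $K\log n$, where $K$ is the effective dimension, and it must be cancelled to within $O(K)$. There is no conjugacy, the prior is unbounded, and $K$ may far exceed $\sqrt n$. The tool for this is a local entropy bound for band-limited functions (Theorem 1).

Section 2 describes the geometry and Section 3 the process and the entropy bound. The priors are defined in Section 4, and Section 5 bounds the two integrals in Bayes' formula. Upper rates are in Section 6 and the lower bound in Section 7. The appendices contain the Besov spaces and the proofs of the sampling and entropy results.

Positive constants $c,C$ may change from line to line. They depend on the geometry and, where these occur, on the link $\Lambda$, the radius $B$ and the smoothness $s$. They never depend on $n$, $\kappa$ or the design. Throughout, $n$ exceeds a threshold with the same dependence. We write $a\asymp b$ if $ca\le b\le Ca$, and $\log^+=\max(\log,0)$.

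## 2 The geometrical framework

### 2.1 Volume of balls

Let $\rho$ be the metric, normalised to diameter at most 1, and let $|B(x,r)|$ be the measure of the open ball. We assume:

**(H1)** $0<|B(x,2r)|\le 2^D|B(x,r)|$ for all $x$ and $r>0$.

**(H2)** There are $d,\theta>0$ such that, for $0<\delta\le1$ and every $\delta$-separated set $\Xi$,
$$
\sum_{\xi\in\Xi}\Big\{1+\big(\delta^d/|B(\xi,\delta)|\big)^\theta\Big\}\le C\delta^{-d}.
$$

For $R\ge1$ put $\omega(x,y)=\sqrt{R\rho(x,y)}$, which is again a metric. Iterating (H1) and summing over dyadic annuli gives, for each $a>0$,
$$
|B(x,1/R)|\ge cR^{-D},\qquad \int e^{-a\omega(x,y)}d\mu(y)\le C_a|B(x,1/R)|. \tag{1}
$$

### 2.2 Heat kernel and spectral spaces

Let $L\ge0$ be self-adjoint on $\mathbb L^2$, and suppose that $e^{-tL}$ has a symmetric Markov kernel $P_t$.

**(H3)** There are $\nu\ge2$ and $\alpha,c_0>0$ such that, for $R\ge1$, $t=R^{-\nu}$ and $\rho(x,x')\le1/R$,
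$$
P_t(x,y)\le \frac{Ce^{-c_0R\rho(x,y)}}{|B(x,1/R)|},\qquad
|P_t(x,y)-P_t(x',y)|\le (R\rho(x,x'))^\alpha\,\frac{Ce^{-c_0R\rho(x,y)}}{|B(x,1/R)|}.
$$

The kernel is continuous. By Mercer's theorem, $L$ has eigenvalues $0=\lambda_0\le\lambda_1\le\cdots$ and an orthonormal basis of continuous eigenfunctions $e_k$, with $e_0=1$. Moreover
$$
\sum_k e^{-\lambda_k/R^\nu}e_k(x)^2\le \frac{C}{|B(x,1/R)|}\le CR^D. \tag{2}
$$
The band-limited functions form the spaces $\Sigma_R=\operatorname{span}\{e_k:\lambda_k\le R^\nu\}$.

### 2.3 Functional calculus and sampling

The next two lemmas are weighted forms of the localisation and sampling results of Coulhon, Kerkyacharian and Petrushev [6]. They are proved in Appendix B.

**Lemma 1.** For $R\ge1$ there is an operator $Q_R:\mathbb L^2\to\Sigma_{2R}$, diagonal in $(e_k)$ with eigenvalues in $[0,1]$, which is the identity on $\Sigma_R$. For $\rho(y,y')\le1/R$ it satisfies
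$$
|Q_Ru(y)|\le C\|e^{-\omega(y,\cdot)}u\|_\infty,\qquad
|Q_Ru(y)-Q_Ru(y')|\le C(R\rho(y,y'))^\alpha\|e^{-\omega(y,\cdot)}u\|_\infty .
$$

With this $C$, fix $\gamma\in(0,1/2)$ such that $C(2\gamma)^\alpha\le1/2$. Let $\Xi_R$ be a maximal $(\gamma/R)$-separated set, and put $m_\xi=R^d|B(\xi,\gamma/R)|$. By (H2),
$$
\sum_{\xi\in\Xi_R}(1+m_\xi^{-\theta})\le CR^d. \tag{3}
$$

**Lemma 2.** Let $u\in\Sigma_R$ and $a_\zeta=\inf_{B(\zeta,\gamma/R)}|u|$. Then
$$
\|u\|_\infty\le2\max_{\xi\in\Xi_R}|u(\xi)|,\qquad |u(x)|\le 2e\max_{\zeta\in\Xi_R}a_\zeta e^{-\omega(x,\zeta)}\quad(x\in\mathcal M).
$$
In particular $\dim\Sigma_R\le CR^d$.

### 2.4 Examples

*The setting of [5].* Under (H1), the Gaussian bounds assumed there imply (H3) with $\nu=2$. The Ahlfors condition implies (H2). Compact Riemannian manifolds without boundary are therefore included.

*Weighted spaces.* Let $d\mu=\varphi\,d\mu_0$, where $\mu_0$ is Ahlfors of dimension $d$ and $\int\varphi^{-\theta}d\mu_0<\infty$ for some $\theta>0$. Jensen's inequality on the disjoint balls $B(\xi,\delta/2)$ gives (H2). This covers the Jacobi interval and the weighted ball, which are isometric to an arc and a hemisphere with power weights. Both are described in [5], but in general fall outside its rate theorems.

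*Fractals.* Sub-Gaussian heat kernels, such as that of the Sierpiński gasket [2], satisfy (H3) with $\nu$ equal to the walk dimension.

## 3 Heat kernel Gaussian process and local entropy

Let $N_k$ be independent standard normal variables. For summable $v_k\ge0$, the series
$$
W=\sum_k\sqrt{v_k}\,N_ke_k \tag{4}
$$
has a reproducing kernel Hilbert space (RKHS) $\mathbb H$ with norm $\|g\|_{\mathbb H}^2=\sum_k\langle g,e_k\rangle^2/v_k$. The choice $v_k=e^{-t\lambda_k}$ gives the process $W^t$ of [5], with covariance $P_t$ and RKHS $\mathbb H_t$.

The Hellinger distance controls a log-density ratio $u$ through the subadditive quantity
$$
\|u\|_*=\big\|\min(|u|,1)\big\|_2 .
$$
This quantity does not see the height of large values. For band-limited functions, the next theorem shows that such values contribute little entropy. Put $\tau=2\theta/(1+\theta)$.

**Theorem 1.** Let $R\ge1$, $r,H>0$ and $0<\eta\le1$. The set $\{u\in\Sigma_R:\|u\|_*\le r,\ \|u\|_\infty\le H\}$ can be covered by $N$ sets of sup-norm diameter at most $\eta r$, where
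$$
\log N\le CR^d\Big\{\log\frac4\eta+r^\tau\Big(1+\log^+\frac Hr\Big)^{2D+1}\Big\}.
$$

The proof is in Appendix B.

## 4 Geometrical priors: small ball probabilities

### 4.1 Priors, definition

The priors are placed on a function $w$. In (W) and (R) we take $f=w$. In (D) we take
$$
f=f_w=\Lambda(w)\Big/\int\Lambda(w)\,d\mu,
$$
where $\psi=\log\Lambda$ satisfies $|x-y|/\ell\le|\psi(x)-\psi(y)|\le\ell|x-y|$ for some $\ell\ge1$. The usual link $\Lambda=\exp$ qualifies. The lower inequality is not required in [5].

**The calibrated heat kernel prior.** Put
$$
t_j=2^{-j},\qquad R_j=(\log n/t_j)^{1/\nu},\qquad J_n=\{j\ge1:R_j^d\le ne^{-\sqrt{\log n}}\}.
$$
Thus $R_j$ is the frequency at which the variances of $W^{t_j}$ fall to $1/n$. Let $\mathbf K_j=ne^{-t_jL}$ in (W) and (D), and let $\mathbf K_j=(P_{t_j}(x_i,x_{i'}))_{i,i'\le n}$ in (R). The prior is the law of $W^T$, where $T$ is independent of $(N_k)$ and
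$$
\mathbb P(T=t_j)\ \propto\ \Delta_j\,e^{-\kappa R_j^d},\qquad \Delta_j=\det(I+\mathbf K_j)^{1/2},\qquad j\in J_n. \tag{5}
$$
This is a proper prior. It uses neither the observations nor $s$.

**A fixed prior.** Let $\mathsf R$, $\beta$ and $(N_k)$ be independent, with $\mathbb P(\mathsf R=2^i)\propto e^{-2^{id}}$ for $i\ge0$, and $\beta$ standard exponential. The second prior is the law of
$$
\sum_{\lambda_k\le\mathsf R^\nu}(1+\lambda_k)^{-\beta/2}N_ke_k. \tag{6}
$$
Its conditional covariance is a truncation of the Matérn operator $(1+L)^{-\beta}$, which is the average of $e^{-tL}$ over a Gamma distributed time.

### 4.2 Two-sided bounds for small balls

For a series (4), let $\Delta=\prod_k(1+nv_k)^{1/2}$, and let $V$ be the series with variances $v_k/(1+nv_k)$.

**Lemma 3.** For $w'\in\mathbb L^2$, $y>0$, $g\in\mathbb H$ and every symmetric Borel set $A$,
$$
\mathbb P(\|W-w'\|_2\le y)\le\Delta^{-1}e^{ny^2/2}, \tag{7}
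$$
$$
\mathbb P(W-g\in A)\ge\Delta^{-1}e^{-\|g\|_{\mathbb H}^2/2}\,\mathbb P(V\in A). \tag{8}
$$

*Proof.* Coordinatewise integration gives $\mathbb Ee^{-n\|W-w'\|_2^2/2}\le\Delta^{-1}$, so (7) is Markov's inequality. The Cameron–Martin formula and symmetry give $\mathbb P(W-g\in A)\ge e^{-\|g\|^2_{\mathbb H}/2}\mathbb P(W\in A)$. Finally, the law of $V$ has density $\Delta e^{-n\|w\|_2^2/2}\le\Delta$ with respect to that of $W$. ∎

Call $R$ *admissible* if $1\le R^d\le ne^{-\frac12\sqrt{\log n}}$. Say that (4) *has bandwidth $R$* if all $v_k\le1$ and
$$
\sup_x\sum_{\lambda_k>R^\nu}\sqrt{v_k}\,e_k(x)^2\le n^{-3}.
$$
With $q=8+2D/d$, define the sieve
$$
\mathcal W_R=\{u+z:\ u\in\Sigma_R,\ \|u\|_\infty\le n^q,\ z\in C(\mathcal M),\ \|z\|_\infty\le1/n\}.
$$

**Proposition 1.** If $W$ has an admissible bandwidth $R$, then $\mathbb P(W\notin\mathcal W_R)\le e^{-n^3}$. Moreover, for $g\in\mathbb H$,
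$$
\mathbb P\Big(\|W-g\|_\infty\le3\sqrt{R^d/n}\Big)\ge\Delta^{-1}\exp\big(-\tfrac12\|g\|_{\mathbb H}^2-CR^d\big). \tag{9}
$$

*Proof.* Write $W=W'+W''$, where $W'$ is the projection on $\Sigma_R$. By Cauchy–Schwarz,
$$
\|W''\|_\infty^2\le n^{-3}\sum_{\lambda_k>R^\nu}\sqrt{v_k}N_k^2 .
$$
The same bound on remainders shows that the series converges uniformly almost surely. Integrating the bandwidth condition gives $\mathbb E\|W''\|_\infty^2\le n^{-6}$. By (2) and Lemma 2, $\mathbb E\|W'\|_\infty^2\le CR^{d+D}\le Cn^{1+D/d}$.

A centred Gaussian element $G$ of a separable Banach space satisfies $\mathbb P(\|G\|>y)\le4\exp(-y^2/(8\mathbb E\|G\|^2))$ [14, Section 3.1]. Applying this to $W'$ and $W''$ proves the first claim.

Split $V=V'+V''$ in the same way. Its coefficients have variance at most $1/n$, so (2) gives $\operatorname{Var}V'(\xi)\le CR^d/(nm_\xi)$ for $\xi\in\Xi_R$. Hence
$$
\mathbb P\big(|V'(\xi)|\le\sqrt{R^d/n}\big)\ge c\min(1,\sqrt{m_\xi})\ge e^{-C(1+m_\xi^{-\theta})}.
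$$
Šidák's inequality [18] states that a centred Gaussian vector lies in a symmetric rectangle with probability at least the product of the marginal probabilities. With (3) and Lemma 2 it yields
$$
\mathbb P\big(\|V'\|_\infty\le2\sqrt{R^d/n}\big)\ge e^{-CR^d}.
$$
Independently, $\|V''\|_\infty\le1/n$ with probability at least $1/2$, because $V$ also has bandwidth $R$. Now apply (8). ∎

The same factor $\Delta^{-1}$ appears in (7) and (9). The weights (5) cancel it.

**Lemma 4.** For $j\in J_n$, the process $W^{t_j}$ has the admissible bandwidth $qR_j$. The operator $S_j=\mathbf K_j(I+\mathbf K_j)^{-1}$ satisfies $\operatorname{tr}S_j\le CR_j^d$. In (D), $\Delta_j\le e^n$.

*Proof.* Admissibility is immediate for large $n$. If $y=\lambda_k/R_j^\nu\ge q$, then $\sqrt{v_k}=n^{-y/2}\le n^{-q/2}e^{q-y}$. By (2), the sum defining the bandwidth is at most $Cn^{-q/2}R_j^D\le Cn^{-4}\le n^{-3}$.

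It follows that $\mathbf K_j$ is the sum of two nonnegative operators, one of rank at most $\dim\Sigma_{qR_j}$ and one of trace at most $n^{-2}$. To bound $\operatorname{tr}S_j$, use $S_j\le I$ on the range of the first and $S_j\le\mathbf K_j$ on its orthogonal complement. In (D), the same splitting gives $\log\Delta_j\le CR_j^d\log n\le n$. ∎

## 5 General bounds for posterior rates

Let $w_0$ be the true parameter and $f_0$ the corresponding function. Write $\mathbb E_0$ for expectation under $f_0$, and $\mathcal L_n(w)$ for the likelihood ratio against $f_0$.

Let $\|w\|=\|w\|_2$ in (W) and (D), and $\|w\|^2=n^{-1}\sum_iw(x_i)^2$ in (R). The loss $d_n(f,f_0)$ is $\|f-f_0\|$ in (W) and (R), and $h(f,f_0)=\|\sqrt f-\sqrt{f_0}\|_2$ in (D). In (D) we assume $\|w_0\|_\infty\le B$, so that $e^{-2\ell B}\le f_0\le e^{2\ell B}$.

**Denominator.** The first bound is the standard one from [10].

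**Lemma 5.** Let $\Gamma$ be a finite measure and $A\subset\{\|w-w_0\|\le r\}$ a Borel set. In (D), assume $\|w\|_\infty\le B+1$ on $A$. With probability at least $1-C/(nr^2)$,
$$
\int\mathcal L_n\,d\Gamma\ge\Gamma(A)e^{-C'nr^2}.
$$
In (W) and (R) one can take $C'=1$.

*Proof.* For $w\in A$, the variable $\log\mathcal L_n(w)$ has mean at least $-Cnr^2$ and variance at most $Cnr^2$. In (W) and (R), these are $-n\|w-w_0\|^2/2$ and $n\|w-w_0\|^2$. In (D), let $u$ be $\psi(w)-\psi(w_0)$ centred under $f_0$. Then $u$ is bounded, $\log(f_w/f_0)=u-\log\int e^uf_0$, and
$$
\log\int e^uf_0\le\int(e^u-1-u)f_0\le C\int u^2f_0\le Cr^2 .
$$
Apply Jensen's inequality to $\Gamma$ normalised on $A$, and then Chebyshev's inequality. ∎

**Numerator.** The second bound combines Theorem 1 with Walker's square root argument [21].

**Proposition 2.** Consider (D). Let $R$ be admissible, and let $\Gamma$ be a finite measure on $\mathcal W_R$ such that
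$$
\Gamma(\|w-w'\|_2\le y)\le e^{ny^2/2}\quad\text{for all }w'\text{ and }y>0. \tag{10}
$$
There is a constant $C_1$ such that, whenever $nr^2\ge C_1\log n$,
$$
\mathbb E_0\Big(\int_{h(f_w,f_0)>r}\mathcal L_n\,d\Gamma\Big)^{1/2}\le2\exp(C_1R^d-nr^2/4).
$$

*Proof.* We may assume $r\le\sqrt2$. Let $\mathcal S=\{w\in\mathcal W_R:r<h(f_w,f_0)\le2r\}$.

*Step 1, covering the shell.* On $\mathcal W_R$, the number $c(w)=\log\int\Lambda(w)\,d\mu$ is bounded in absolute value by $Cn^q$. Split $\mathcal S$ into at most $Cn^{q+1}$ classes, on each of which $c(w)$ varies by at most $1/n$.

Since $|e^{y/2}-1|\ge\min(|y|,1)/3$ and $f_0$ is bounded below, $\|\log(f_w/f_0)\|_*\le Cr$ on $\mathcal S$. Fix $w'=u'+z'$ in a class. Any other member $w=u+z$ satisfies
$$
|u-u'|\le\ell\,|\log(f_w/f_{w'})|+(\ell+2)/n .
$$
Thus $\|u-u'\|_*\le C_2r$ for some $C_2\ge1$, and $\|u-u'\|_\infty\le2n^q$. Apply Theorem 1 with radius $C_2r$ and $\eta=1/(16\ell C_2)$. As $2/n\le r/(16\ell)$, this covers $\mathcal S$ by $N$ sets of sup-norm diameter at most $r/(8\ell)$, where
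$$
\log N\le C\log n+CR^d\{1+r^\tau(\log n)^{2D+1}\}.
$$
If $r^\tau(\log n)^{2D+1}\le1$, the last term is at most $2CR^d$. Otherwise $r$ exceeds a fixed negative power of $\log n$, and admissibility makes that term $o(nr^2)$. So for $C_1$ large,
$$
\log N\le C_1R^d+nr^2/50 .
$$
Taking closures and successive differences, we may assume that the sets form a Borel partition of $\mathcal S$.

*Step 2, one cell.* Let $\mathcal C$ be a cell of positive mass and let $w'\in\mathcal C$. By (10), $\Gamma(\mathcal C)\le e^{nr^2/128}$. For $w\in\mathcal C$ we have $\|\log(f_w/f_{w'})\|_\infty\le r/4$, so $h(f_w,f_{w'})\le e^{r/8}-1\le r/4$. By convexity of $h^2$, every mixture $\bar f$ of these densities has $h(\bar f,f_{w'})\le r/4$. Hence $h(\bar f,f_0)\ge3r/4$, that is, $\int\sqrt{\bar ff_0}\le1-9r^2/32$.

Put $I_i=\int_{\mathcal C}\mathcal L_i\,d\Gamma$, with $I_0=\Gamma(\mathcal C)$. Then $I_i/I_{i-1}=(\bar f/f_0)(X_i)$ for such a mixture $\bar f$, depending on $X_1,\dots,X_{i-1}$. Successive conditioning gives
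$$
\mathbb E_0\sqrt{I_n}\le\exp\big(nr^2/256-9nr^2/32\big).
$$

*Step 3, summation.* The square root is subadditive, and $\frac1{50}+\frac1{256}-\frac9{32}<-\frac14$. So the shell contributes at most $\exp(C_1R^d-nr^2/4)$. Sum this bound over the radii $2^ir$, $i\ge0$. ∎

## 6 Posterior rate, main results

Assumptions (H1)–(H3) are in force.

### 6.1 An oracle inequality

**Theorem 2.** In each of the models (W), (R) and (D) there are constants $\kappa_0\ge1$, $M$ and $C$ with the following property. Let the prior be $W^T$ with the law (5) and $\kappa\ge\kappa_0$. Suppose that $n\varepsilon^2\ge\log n$ and that, for some $j_0\in J_n$ and $g\in\mathbb H_{t_{j_0}}$,
$$
n\|w_0-g\|^2+\|g\|^2_{\mathbb H_{t_{j_0}}}+\kappa R_{j_0}^d\le n\varepsilon^2. \tag{11}
$$
In (D), suppose also that $\|w_0\|_\infty,\|g\|_\infty\le B$. Then
$$
\mathbb E_0\,\Pi\big(d_n(f,f_0)>M\varepsilon\mid X^{(n)}\big)\le C/(n\varepsilon^2).
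$$
In (W) and (R), $\kappa_0$ depends only on the geometry, one can take $M=15$, and the bound improves to $5e^{-n\varepsilon^2}$. In (D), the constants also depend on $\Lambda$ and $B$.

For $\nu=2$, the last term on the left of (11) is $\kappa t^{-d/2}(\log n)^{d/2}$. It replaces the small ball exponent $t^{-d/2}(\log n)^{1+d/2}$ of [5].

*Proof in (W) and (R).* Put $x=n\varepsilon^2$. Both models read $Y=\vartheta+Z$, with $Z$ standard Gaussian noise on a Hilbert space with norm $|\cdot|$. Here $\vartheta=\sqrt nf$ in (W) and $\vartheta=(f(x_i))_i$ in (R).

Given $T=t_j$, the prior of $\vartheta$ is $N(0,\mathbf K_j)$ and its posterior is $N(S_jY,S_j)$. The marginal likelihood relative to pure noise is $\Delta_j^{-1}\exp(\frac12\langle Y,S_jY\rangle)$. The posterior weight of $j$ is therefore proportional to $e^{-U_j}$, where
$$
U_j=\tfrac12b_j+l_j-\tfrac12z_j+\kappa R_j^d,
$$
$$
b_j=\langle\vartheta_0,(I-S_j)\vartheta_0\rangle,\qquad l_j=\langle Z,(I-S_j)\vartheta_0\rangle,\qquad z_j=\langle Z,S_jZ\rangle .
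$$

Let $A$ be the map sending $a\in\ell^2$ to the vector $\vartheta$ of $\sum_ka_ke^{-t_j\lambda_k/2}e_k$, so that $\mathbf K_j=AA^*$. The ridge regression identity gives $b_j=\min_a\{|\vartheta_0-Aa|^2+|a|^2\}$. With $G_j=b_j+\kappa R_j^d$, condition (11) thus implies $G_{j_0}\le x$.

Put $k_j=\operatorname{tr}S_j+j$. By Lemma 4 and $R_j^d\ge2^{jd/\nu}$, we can choose $\kappa_0$ so that $\kappa R_j^d\ge8k_j$ for all $j$.

Since $0\le S_j\le I$, we have $\mathbb Ee^{z_j/4}=\det(I-S_j/2)^{-1/2}\le e^{\operatorname{tr}S_j/2}$. Consequently
$$
\mathbb P(z_j>2\operatorname{tr}S_j+4y)\le e^{-y}\qquad(y>0). \tag{12}
$$
Also $l_j$ is centred normal with variance at most $b_j$. Outside an event of probability $3e^{-x}$ we therefore have, for all $j$,
$$
0\le z_j\le4k_j+4x,\qquad |l_j|\le\sqrt{2b_j(x+j)}\le b_j/4+2k_j+2x .
$$
When these hold,
$$
G_j/4+j-4x\le U_j\le2G_j+2x .
$$
In particular $U_{j_0}\le4x$, and $\{j:G_j>36x\}$ has posterior mass at most $\sum_{j\ge1}e^{-x-j}\le e^{-x}$.

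For any other $j$ we have $k_j\le9x/2$. A conditional posterior draw satisfies
$$
\vartheta-\vartheta_0=S_jZ-(I-S_j)\vartheta_0+S_j^{1/2}Z',
$$
where $Z'$ is an independent copy of $Z$. The first two terms have squared norms at most $z_j\le22x$ and $b_j\le36x$. By (12), the third has squared norm at most $13x$, except with probability $e^{-x}$. Since $\sqrt{22}+6+\sqrt{13}<15$, the claim follows. ∎

*Proof in (D).* Put $x=n\varepsilon^2$, and let $\Pi_j$ be the law of $W^{t_j}$. In Bayes' formula we may use the unnormalised prior
$$
\bar\Pi=\sum_{j\in J_n}e^{-\kappa R_j^d}\Delta_j\Pi_j .
$$

Let $A$ be the sup-norm ball around $g$ of radius $3\sqrt{(qR_{j_0})^d/n}$. This radius is at most $\min(1,C\varepsilon)$. Lemma 4, (9) and (11) give $\bar\Pi(A)\ge e^{-Cx}$. By Lemma 5,
$$
\mathcal D:=\int\mathcal L_n\,d\bar\Pi\ge e^{-C_3x}
$$
with probability at least $1-C/x$.

Let $\mathcal N$ be the same integral over $\{h(f_w,f_0)>M\varepsilon\}$, where $M^2\ge C_1$. We may assume $M\varepsilon\le\sqrt2$. By (7), the restriction of $\Delta_j\Pi_j$ to $\mathcal W_{qR_j}$ satisfies (10). The rest of $\Delta_j\Pi_j$ has mass at most $e^{n-n^3}$, by Proposition 1 and Lemma 4. Proposition 2 and $\mathbb E_0\mathcal L_n=1$ give
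$$
\mathbb E_0\sqrt{\mathcal N}\le\sum_je^{-\kappa R_j^d/2}\Big(2e^{C_1q^dR_j^d-M^2x/4}+e^{(n-n^3)/2}\Big)\le Ce^{-M^2x/4},
$$
provided $\kappa\ge\kappa_0:=2C_1q^d+2$.

The posterior probability to be bounded is $\mathcal N/\mathcal D\le\min(1,\sqrt{\mathcal N/\mathcal D})$. Its expectation is at most $C/x+Ce^{C_3x/2-M^2x/4}$. It remains to take $M$ large. ∎

### 6.2 Applications

Let $\mathcal B^s_p(B)$ be the ball of radius $B$ in $B^s_{p,\infty}(\mathcal M)$, as defined in Appendix A. Put
$$
\mathcal F_s(B)=\begin{cases}\mathcal B_2^s(B)&\text{in (W)},\\ \mathcal B_\infty^s(B)&\text{in (R)},\\ \mathcal B_2^s(B)\cap\{\|w\|_\infty\le B\}&\text{in (D)}.\end{cases}
$$
The last class contains the ball $\mathcal B^s_\infty(B)$ used in [5].

**Theorem 3 (heat kernel prior).** In each model there is a $\kappa_0$, with the same dependence as in Theorem 2, for which the following holds. Let the prior be $W^T$ with the law (5) and $\kappa_0\le\kappa\le\log n$. For every $s>0$ there is an $M$ such that
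$$
\sup_{w_0\in\mathcal F_s(B)}\mathbb E_0\,\Pi\Big(d_n(f,f_0)>M(\kappa/n)^{s/(2s+d)}\,\Big|\,X^{(n)}\Big)\to0 .
$$
In particular, a constant $\kappa$ gives the rate $n^{-s/(2s+d)}$ for all $s>0$ simultaneously.

*Proof.* Let $R_*=(n/\kappa)^{1/(2s+d)}$ and $g=Q_{R_*}w_0$. Choose a constant $m$ with $(2/m)^\nu\le d/(4s+2d)$. Consecutive $R_j$ have ratio at most 2, so some $j\in J_n$ satisfies $mR_*\le R_j\le2mR_*$. Since $g\in\Sigma_{2R_*}$ and $\|g\|_2\le B$,
$$
\|g\|^2_{\mathbb H_{t_j}}\le B^2e^{t_j(2R_*)^\nu}\le B^2n^{(2/m)^\nu}\le R_*^d .
$$
By (15) in Appendix A, $n\|w_0-g\|^2\le CnR_*^{-2s}=C\kappa R_*^d$. Hence (11) holds with $n\varepsilon^2=C\kappa R_*^d$. Apply Theorem 2, with $B$ replaced by $C_0B$ in (D). ∎

**Theorem 4 (fixed prior).** Let the prior be (6). In each model, for all $s,B>0$, there is an $M$ such that
$$
\sup_{w_0\in\mathcal F_s(B)}\mathbb E_0\,\Pi\Big(d_n(f,f_0)>Mn^{-s/(2s+d)}\,\Big|\,X^{(n)}\Big)\to0 .
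$$

*Proof.* Put $\varepsilon=n^{-s/(2s+d)}$ and $x=n\varepsilon^2$. Take a power of two $R_*\asymp n^{1/(2s+d)}$, so that $R_*^d\asymp x$, and let $g=Q_{R_*}w_0$. The event
$$
\mathsf R=2R_*,\qquad 0\le\nu\beta-(2s+d)\le1/\log n
$$
has prior probability at least $e^{-Cx}$.

Group the eigenvalues into blocks $2^{(i-1)\nu}<\lambda_k\le2^{i\nu}$ for $i\ge1$, with $\lambda_k\le1$ as block 0. Block $i$ has at most $C2^{id}$ members. On the above event its variances are $v_k\asymp2^{-i(2s+d)}$, for $2^i\le2R_*$. As $|\langle g,e_k\rangle|\le|\langle w_0,e_k\rangle|$, we get
$$
\log\Delta\le C\sum_{2^i\le2R_*}2^{id}\log(2+R_*2^{-i})\le Cx,\qquad
\|g\|_{\mathbb H}^2\le C\sum_{2^i\le2R_*}2^{i(2s+d)}2^{-2is}\le Cx .
$$
By (9), (15) and Lemma 5, $\int\mathcal L_n\,d\Pi\ge e^{-C_4x}$ with probability at least $1-C/x$.

Let $R'$ be a constant multiple of $R_*$, so large that $\mathbb P(\mathsf R>R')\le e^{-(C_4+1)x}$. Then $R'$ is admissible. By Proposition 1, the complement of $\mathcal A=\Sigma_{R'}\cap\mathcal W_{R'}$ has prior mass at most $2e^{-(C_4+1)x}$. Its expected posterior mass therefore tends to zero.

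In (D), the restriction of $\Pi$ to $\mathcal A$ satisfies (10), since its mass is at most 1. Proposition 2 bounds the expected square root of the numerator by $2e^{Cx-M^2x/4}$. We conclude as in Theorem 2.

In (W) and (R), the vectors $\vartheta-\vartheta_0$ with $w\in\mathcal A$ lie in a space of dimension at most $Cx$. The projection of $Z$ on this space has squared norm at most $C_5x$, except with probability $e^{-x}$. On that event,
$$
\log\mathcal L_n=\langle Z,\vartheta-\vartheta_0\rangle-\tfrac12|\vartheta-\vartheta_0|^2\le-M^2x/4
$$
whenever $|\vartheta-\vartheta_0|>M\sqrt x$ and $M^2\ge16C_5$. Taking also $M^2>4C_4$ completes the proof. ∎

*Remark 1 (optimality).* Suppose that
$$
\dim\Sigma_R\ge cR^d\qquad(R\ge1). \tag{13}
$$
This holds in the setting of [5], see its Appendix B. The class $\mathcal B_2^s(B)$ contains the $\mathbb L^2$-ball of radius $BR^{-s}$ in $\Sigma_R$. With $R=n^{1/(2s+d)}$, the classical lower bound for a bounded normal mean shows that $n^{-s/(2s+d)}$ is the minimax rate in (W).

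*Remark 2 (explicit weights).* In (W) and (R), the term $\kappa R_j^d$ in (5) can be replaced by $8(\operatorname{tr}S_j+j)$. The same proofs give the rate $n^{-s/(2s+d)}$, and no constant is left to choose.

## 7 Lower bound for the rate

Theorem 3 keeps the process and lets the law of $T$ depend on $n$. Theorem 4 keeps a fixed prior and changes the process. We now show that one of these changes is necessary. The theorem below extends the lower bound of [5] to every fixed law of time and amplitude, with no prior mass condition. As in [4, 5], the proof compares the prior masses of two balls.

**Theorem 5.** Consider (W) and assume (13). Let the prior be the law of $\sigma W^T$, where $(\sigma,T)$ is independent of $(N_k)$ and has any law on $(0,\infty)^2$ not depending on $n$. For every $s>0$ there is a $c>0$ such that
$$
\pi_n(f_0):=\mathbb E_0\,\Pi\Big(\|f-f_0\|_2\le c(\log n/n)^{s/(2s+d)}\,\Big|\,X^{(n)}\Big)
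$$
satisfies $\inf_{f_0\in\mathcal B_2^s(1)}\pi_n(f_0)\to0$. Moreover, $\liminf_n\pi_n(f_0)=0$ for some fixed $f_0\in\mathcal B_2^s(1)$.

*Proof.* By (13) and Lemma 2, $\lambda_k\asymp k^{\nu/d}$ for large $k$. For a constant $A\ge1$ to be chosen, put
$$
k=k_n=\lceil A(n/\log n)^{d/(2s+d)}\rceil,\qquad a_n=\tfrac14\lambda_k^{-s/\nu},\qquad x=na_n^2 .
$$
Then $x\le CA^{-1}k\log n$ and $a_n\le n^{-c}$, with $C,c$ independent of $A$. For fixed $A$ we have $a_n\asymp(\log n/n)^{s/(2s+d)}$.

Fix a finite combination $g$ of eigenfunctions with $\langle g,e_0\rangle=1/4$. We claim that
$$
\sup_{\|f_0-g-a_ne_k\|_2\le a_n/4}\ \mathbb E_0\,\Pi\big(\|f-f_0\|_2\le a_n/4\mid X^{(n)}\big)\to0. \tag{14}
$$

*The small ball.* If $\|f-f_0\|_2\le a_n/4$, then $\langle f,e_0\rangle\ge1/8$ and $\langle f,e_k\rangle\ge a_n/2$ for large $n$. Condition on $(\sigma,T)$, and put $v_i=\sigma^2e^{-T\lambda_i}$. If $v_0\le1/(640x)$ or $v_k\le1/(40n)$, the Gaussian tail bound shows that the ball has probability at most $e^{-5x}$.

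Otherwise, every $i$ with $\lambda_i\le\lambda_k/2$ satisfies
$$
nv_i\ge n\sqrt{v_0v_k}\ge1/(160a_n).
$$
By (13) there are at least $ck$ such indices. So (7) bounds the probability of the ball by $\exp(x/32-c'k\log n)$, which is at most $e^{-5x}$ once $A$ is large. Fix such an $A$, which does not depend on $g$. Integrating over $(\sigma,T)$ gives
$$
\Pi(\|f-f_0\|_2\le a_n/4)\le e^{-5x}.
$$

*The large ball.* Restrict $(\sigma,T)$ to a compact set of positive probability. There the RKHS norm of $g$ is bounded. Since $\log(1+y)\le y^\eta/\eta$ for $0<\eta\le1$, we also have $\log\Delta\le C_\eta n^\eta$, so $\log\Delta=o(x)$ uniformly. Furthermore $n\mathbb E\|V\|_2^2\le2\log\Delta$, whence $\mathbb P(\|V\|_2\le a_n/2)\ge1/2$ for large $n$. By (8),
$$
\Pi(\|f-f_0\|_2\le2a_n)\ge\Pi(\|f-g\|_2\le a_n/2)\ge e^{-o(x)} .
$$
Lemma 5 with $r=2a_n$ bounds the expectation in (14) by $C/x+e^{-5x+4x+o(x)}$. This proves (14).

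*Conclusion.* Taking $g=1/4$ and $f_0=1/4+a_ne_k\in\mathcal B_2^s(1)$ gives the first assertion.

For the second, choose $n_1<n_2<\cdots$ inductively, with $a_{n_1}\le1/4$ and $a_{n_{i+1}}\le a_{n_i}/8$. Take $n_i$ so large that the supremum in (14), for $n=n_i$ and
$$
g=g_i:=\tfrac14+\sum_{l<i}a_{n_l}e_{k_{n_l}},
$$
is at most $1/i$. Let $f_0=\lim_ig_i$. Then $\|f_0-g_{i+1}\|_2\le a_{n_i}/7$, so $\pi_{n_i}(f_0)\le1/i$.

Finally, $\|f_0\|_2\le1$. If $i$ is the first index with $\lambda_{k_{n_i}}>R^\nu$, the distance from $f_0$ to $\Sigma_R$ is at most $\frac87a_{n_i}\le R^{-s}$. Hence $f_0\in\mathcal B_2^s(1)$. ∎

## 8 Appendix A: Besov spaces

We use the description by best approximation, as in [5, 6]. For $p\in\{2,\infty\}$, the ball $\mathcal B_p^s(B)$ consists of the functions $w$, continuous if $p=\infty$, such that
$$
\|w\|_p\le B,\qquad \inf_{u\in\Sigma_R}\|w-u\|_p\le BR^{-s}\quad\text{for all }R\ge1.
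$$
By Lemma 1, $Q_R$ has norm at most 1 on $\mathbb L^2$ and at most a constant $C_0\ge1$ on $\mathbb L^\infty$. Also $w-Q_Rw=(I-Q_R)(w-u)$ for every $u\in\Sigma_R$. Hence, for $w_0\in\mathcal F_s(B)$,
$$
\|w_0-Q_Rw_0\|\le(1+C_0)BR^{-s},\qquad\text{and in (D)}\quad\|Q_Rw_0\|_\infty\le C_0B. \tag{15}
$$

## 9 Appendix B: Sampling and entropy properties

### 9.1 Proof of Lemma 1

We use the exponential conjugation method of Combes–Thomas and Davies.

Let $P=e^{-R^{-\nu}L}$. Choose a Gevrey function $\chi$ of order $3/2$ with $0\le\chi\le1$, equal to 1 on $[e^{-1},1]$ and compactly supported in $(e^{-2},2)$. On $[0,2\pi]$, the function $F(x)=\chi(x)/x$ has a Fourier series $\sum_mF_me^{imx}$ with $|F_m|\le Ce^{-c|m|^{2/3}}$. Put
$$
Q_R=\chi(P)=PF(P).
$$
The spectral assertions of the lemma follow from the choice of $\chi$.

Let $\phi$ be real and $bR$-Lipschitz, with $0<b\le c_0/2$. The kernel of $E=e^{-\phi}Pe^{\phi}-P$ is bounded in absolute value by the symmetric kernel
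$$
b\,R\rho(x,z)\,e^{c_0R\rho(x,z)/2}P(x,z).
$$
By (H3), (1) and Schur's test, $\|E\|\le Cb$ on $\mathbb L^2$. Since $P$ is self-adjoint, the Lie product formula gives
$$
\|e^{-\phi}e^{imP}e^\phi\|=\|e^{im(P+E)}\|\le e^{Cb|m|}.
$$

Write $\omega=\omega(y,\cdot)$. The function $\phi=2\max(\omega,1/b)$ is $bR$-Lipschitz, and $0\le\phi-2\omega\le2/b$. Taking $b=\frac{c_0}2(1+|m|)^{-1/2}$ yields
$$
\|e^{-2\omega}e^{imP}e^{2\omega}\|\le e^{2/b+Cb|m|}\le e^{C\sqrt{1+|m|}} .
$$
This is summable against $|F_m|$. Together with (1), it gives
$$
\|e^{-2\omega}F(P)u\|_2\le C\|e^{-2\omega}u\|_2\le C|B(y,1/R)|^{1/2}\|e^{-\omega}u\|_\infty .
$$

By (H3) and (1), $\|e^{2\omega}P(y,\cdot)\|_2\le C|B(y,1/R)|^{-1/2}$. The same bound holds for $P(y,\cdot)-P(y',\cdot)$, with the extra factor $(R\rho(y,y'))^\alpha$. Both claims now follow from Cauchy–Schwarz, because $Q_Ru(y)=\langle P(y,\cdot),F(P)u\rangle$. ∎

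### 9.2 Proof of Lemma 2

The argument is that of Peetre's maximal function, with a subexponential weight.

Given $x$, let $y$ maximise $|u|e^{-\omega(x,\cdot)}$. The triangle inequality gives $|u(z)|\le|u(y)|e^{\omega(y,z)}$ for all $z$, so $\|e^{-\omega(y,\cdot)}u\|_\infty\le|u(y)|$. Since $Q_Ru=u$, Lemma 1 and the choice of $\gamma$ give
$$
|u|\ge|u(y)|/2\quad\text{on }B(y,2\gamma/R).
$$
Choose $\zeta\in\Xi_R$ with $\rho(y,\zeta)\le\gamma/R$. Then $|u(y)|\le2a_\zeta$, and
$$
|u(x)|\le|u(y)|e^{-\omega(x,y)}\le2a_\zeta e^{-\omega(x,y)} .
$$
The right side is at most $2|u(\zeta)|$. It is also at most $2e\,a_\zeta e^{-\omega(x,\zeta)}$, because $\omega(y,\zeta)\le1$. Finally, restriction to $\Xi_R$ is injective on $\Sigma_R$, so (3) bounds the dimension. ∎

### 9.3 Proof of Theorem 1

Let $u$ belong to the set to be covered, and define $a_\zeta$ as in Lemma 2. Sums over $\xi$ and $\zeta$ run over $\Xi_R$.

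*Step 1, the local minima.* The balls $B(\zeta,\gamma/(2R))$ are disjoint, so (H1) gives
$$
\sum_\zeta m_\zeta\min(a_\zeta,1)^2\le2^DR^dr^2 .
$$
Since $(\tau/2)/(1-\tau/2)=\theta$, Hölder's inequality and (3) give
$$
\sum_\zeta\min(a_\zeta,1)^\tau\le\Big(\sum_\zeta m_\zeta\min(a_\zeta,1)^2\Big)^{\tau/2}\Big(\sum_\zeta m_\zeta^{-\theta}\Big)^{1-\tau/2}\le CR^dr^\tau. \tag{16}
$$

*Step 2, the sampled values.* By (H1) and volume comparison, at most $C(1+y)^{2D}$ points $\xi$ satisfy $\omega(\xi,\zeta)\le y$. Lemma 2 therefore gives
$$
\sum_\xi\log^+\frac{|u(\xi)|}r\le\sum_\zeta\sum_\xi\Big(\log^+\frac{2ea_\zeta}r-\omega(\xi,\zeta)\Big)_+\le C\sum_\zeta\Big(1+\log^+\frac{a_\zeta}r\Big)^{2D+1}.
$$
A term with $a_\zeta\le1$ is at most $C\{1+(a_\zeta/r)^\tau\}$. By (3) and (16), these terms sum to at most $CR^d$. By (16) again, at most $CR^dr^\tau$ indices have $a_\zeta>1$, and each has $a_\zeta\le H$. Thus
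$$
\sum_\xi\log^+\frac{|u(\xi)|}r\le CR^d\Big\{1+r^\tau\Big(1+\log^+\frac Hr\Big)^{2D+1}\Big\}. \tag{17}
$$

*Step 3, counting.* Assign to $u$ the integer vector $k_\xi=\lfloor2u(\xi)/(\eta r)\rfloor$. By Lemma 2, two functions with the same vector differ by at most $\eta r$ in sup norm. Also $1+|k_\xi|\le(4/\eta)\max(1,|u(\xi)|/r)$. By (17),
$$
\sum_\xi\log(1+|k_\xi|)\le S:=CR^d\Big\{\log\frac4\eta+r^\tau\Big(1+\log^+\frac Hr\Big)^{2D+1}\Big\}.
$$
The number of integer vectors with this property is at most
$$
e^{2S}\Big(\sum_{k\in\mathbb Z}(1+|k|)^{-2}\Big)^{\#\Xi_R}\le e^{2S}\,3^{\#\Xi_R}.
$$
Since $\#\Xi_R\le CR^d$, the theorem follows. ∎
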